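\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Clin}{C_Z^{\mathrm{lin}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}

\title{Beyond Path Bounds on the Noise Capacity of Conditional Disclosure of Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
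\maketitle

\begin{abstract}
In conditional disclosure of secrets (CDS), Alice and Bob use common noise to reveal a secret to Carol exactly when their inputs satisfy a public predicate. The noise rate is the number of secret symbols per noise symbol. Li, Qin, Zhang, Fan, Chen, and Caire bounded the noise rate of linear schemes with equal message sizes by a function of two graph parameters, the unqualified path distance $d$ and the covering parameter $\rho$. They asked whether this bound, which is $(d-1)/d$ for $\rho=\infty$, is achievable.

First, we prove the bound $(d-1)/d$ in their model without assuming linearity. Second, we answer their question negatively. For every odd $d\ge3$ we give explicit instances with $\rho=\infty$ on which linear schemes of any message size have noise rate at most $1/\varphi+\epsilon$, where $\varphi$ is the golden ratio and $\epsilon>0$ is arbitrary. Third, we approach the rate $1/\varphi$ on every instance in which contracting the qualified edges leaves a simple triangle-free graph. Within this class, the infimum of the linear noise capacity is therefore exactly $1/\varphi=0.618\ldots$ for every odd $d\ge5$. Finally, for messages of the same size as the secret, we prove a converse that applies to nonlinear schemes as well. Under this size constraint, the worst-case noise capacity over instances with $\rho=\infty$ is exactly $1/2$ for every odd $d\ge5$.
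\end{abstract}

\section{Introduction}

Conditional disclosure of secrets (CDS) was introduced by Gertner, Ishai, Kushilevitz, and Malkin \cite{GIKM} as a tool for private information retrieval. Alice holds an input $x$, Bob holds an input $y$, and both know a secret and a noise variable. Each sends one message to Carol, who must recover the secret if $f(x,y)=1$ and learn nothing about it if $f(x,y)=0$. The noise has to be distributed privately in advance, so one would like to use as little of it as possible.

An instance is described by a bipartite graph on the possible messages, with a \emph{qualified} edge where $f=1$ and an \emph{unqualified} edge where $f=0$. Let $d$ be the length of a shortest unqualified path between the ends of a qualified edge. Li, Qin, Zhang, Fan, Chen, and Caire \cite{LQZ} proved that the noise capacity is $1$ exactly when $d=\infty$. For finite $d$, they showed that linear schemes with equal message sizes have noise rate
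\begin{equation}\label{eq:old}
R_Z\le\frac{(\rho-1)(d-1)}{\rho d-1}\quad(\rho<\infty),
\qquad
R_Z\le\frac{d-1}{d}\quad(\rho=\infty),
\end{equation}
where $\rho$ is a covering parameter. For linear schemes whose messages have the size of the secret, they proved $R_Z\le(Q-1)/Q$, where $Q$ counts the qualified components met by such a path. They matched $(d-1)/d$ on a cyclic family and left the achievability of \eqref{eq:old} open in general.

\subsection{Motivation}

Each of these bounds comes from a single unqualified path, and each tends to $1$ as its parameters grow. This suggests that an instance with no short obstruction should need little more than one noise symbol per secret symbol. For linear schemes, we show that this is false. Many long paths acting together can cause a loss that does not decrease with $d$. We determine this loss exactly in two settings, the second of which includes nonlinear schemes.

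\subsection{Related Work}

The graph formulation is due to Li and Sun \cite{LS1}. They showed that messages of the size of the secret suffice exactly when $\rho=\infty$, and that noise rate $1/2$ is then achievable. In \cite{LS2} they introduced $\rho$ and used it to bound the communication rate of linear schemes. Li \cite{Li26} extended the characterization of noise capacity $1$ to secure storage over graphs. In cryptography, amortization over long secrets was developed in \cite{AARV}, and Applebaum and Arkis \cite{AA} obtained a constant communication rate for every predicate. Recent lower bounds for one-bit secrets appear in \cite{HM}.

Several of our tools come from other areas. The linear converse uses Harder--Narasimhan filtrations \cite{HN}; see \cite{Cornut} for the formalism on modular lattices. Subspace lattices carry a nonpositively curved geometry \cite{CCHO}, whose circumcenters were recently used to study almost invariant subspaces \cite{PR}. Our hard instances are modeled on the discrete tori in the metric cotype of Mendel and Naor \cite{MN}. The idea of comparing centers of nested subsets of a torus follows Eskenazis, Mendel, and Naor \cite{EMN}. Our scheme uses a standard freeness property of tensor products of modules over a Hopf algebra \cite{Mont}, and its rate is a limit of dimension ratios, as in asymptotic interference alignment \cite{CJ}. We prove what we need from these areas directly.

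\subsection{Summary of Contributions}

\begin{itemize}
\item We prove a tradeoff between noise size and message size for all schemes in the model of \cite{LQZ}. It gives the bound $(d-1)/d$ without linearity, and together with \cite{LS2} it implies \eqref{eq:old} (Theorem~\ref{thm:path}).
\item For every odd $d\ge3$, we lower the linear converse from $(d-1)/d$ to $1/\varphi+\epsilon$ on an explicit family of instances (Theorem~\ref{thm:conv}).
\item We approach $1/\varphi$ whenever contracting the qualified edges leaves a simple triangle-free graph (Theorem~\ref{thm:ach}). This determines the worst-case linear noise capacity of that class for every odd $d\ge5$ (Corollary~\ref{cor:golden}).
\item For messages of the size of the secret, we prove a converse for all schemes that uses many cycles at once (Theorem~\ref{thm:links}). It shows that the rate $1/2$ of \cite{LS1} is optimal in the worst case under this constraint, even for arbitrarily large $d$ and $Q$ (Corollary~\ref{cor:half}).
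\end{itemize}

\emph{Notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\varphi=(1+\sqrt5)/2$. The $i$th unit vector is $\mathbf e_i$. Entropies are in $p$-ary units.

\emph{Paper Organization.} Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:path}--\ref{sec:links} prove the four theorems in order, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:model}

We use the model of \cite{LQZ}. The predicate $f$ is defined on a finite set $\mathcal I$ of input pairs. The CDS graph has Alice's nodes $A_x$, Bob's nodes $B_y$, and an edge $\{A_x,B_y\}$ for each $(x,y)\in\mathcal I$. As in \cite{LQZ}, every node is assumed to lie on an unqualified edge.

The secret $S\in\Fp^L$ and the noise $Z\in\Fp^{L_Z}$ are uniform and independent. A scheme assigns to each node $v$ a message, also written $v$, that is a function of $(S,Z)$. It must satisfy
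\begin{align}
&\text{[Correctness]} & H(S\mid u,v)&=0 &&\text{if $\{u,v\}$ is qualified},\\
&\text{[Security]} & I(S;u,v)&=0 &&\text{if $\{u,v\}$ is unqualified}.
\end{align}
In particular, each single message is independent of $S$. Unless stated otherwise, all messages are uniform on $\Fp^N$ for a common $N$. A qualified edge $\{u,v\}$ then gives $L=I(S;v\mid u)\le N$.

The noise rate is $R_Z=L/L_Z$. Its supremum over all schemes and all finite fields is the noise capacity $C_Z$. Its supremum over linear schemes is $\Clin$.

\subsection{Graph-Related Definitions}

A \emph{qualified component} is a connected component of the graph formed by all nodes and the qualified edges.

\begin{definition}[Path Parameters \cite{LS2,LQZ}]
A \emph{residing path} of a qualified edge $e$ is a path of unqualified edges between the ends of $e$. The following minima range over all such pairs $(e,P)$, with $\min\emptyset=\infty$. The distance $d$ is the least number of edges in $P$. The parameter $Q$ is the least number of qualified components met by $P$. The parameter $\rho$ is the least size of a connected set of qualified edges that contains $e$ and covers the nodes of $P$.
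\end{definition}

Since the graph is bipartite, a finite $d$ is odd and at least $3$.

\begin{definition}[Component Girth]
Contract each qualified component to a point and keep all unqualified edges. The \emph{component girth} is the length of a shortest cycle in the resulting multigraph. A loop has length $1$ and two parallel edges form a cycle of length $2$.
\end{definition}

Thus the component girth is at least $4$ when the contracted graph is simple and triangle-free. In that case no unqualified edge lies inside a qualified component, so $\rho=\infty$.

\begin{definition}[Torus Instance]
For odd $d\ge3$ and $m\ge1$, the instance $G_{d,m}$ has nodes $A_{x,i}$ and $B_{x,i}$, where $x\in\mathbb Z_{4d}^m$ and $i\in[m]$. The pair $\{A_{x,i},B_{y,j}\}$ is an unqualified edge if $y-x\in\{-1,0,1\}^m$. It is a qualified edge if $j=i$ and $y=x+d\mathbf e_i$. There are no other edges.
\end{definition}

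The qualified edges of $G_{d,m}$ form a perfect matching, so $\rho=\infty$. An unqualified edge changes each coordinate by at most one, and $d$ is odd, so the distance is exactly $d$.

\begin{definition}[Breakable Sequence]\label{def:break}
Two nodes are \emph{twins} if they lie in one qualified component and are joined by an unqualified edge. A \emph{link} is an ordered pair of distinct qualified components. A sequence of links is \emph{breakable} if each of its links $(c,c')$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] The component $c$ occurs in no earlier link.
\item[(b)] One can choose a representative node $v_b$ in each component $b$ of the sequence, and a node $w$ in $c$, with three properties. The two representatives of every earlier link form an unqualified edge. The edge $\{w,v_{c'}\}$ is unqualified. The node $v_c$ has a qualified edge to $w$ or to a twin of $w$.
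\end{enumerate}
The representatives in (b) may be chosen anew for each link.
\end{definition}

\subsection{Linear Feasibility}

In a linear scheme, $v=\mathbf F_vS+\mathbf H_vZ$. Let $\cT$ be the space of linear forms in $(S,Z)$, of dimension $n=L+L_Z$. Let $\cS\subseteq\cT$ consist of the forms in $S$ alone, and let $\cV_v$ be the row space of $[\mathbf F_v\ \mathbf H_v]$. Correctness and security are equivalent to
\begin{align}
\cS&\subseteq\cV_u+\cV_v &&\text{if $\{u,v\}$ is qualified},\label{eq:lc}\\
\cS\cap(\cV_u+\cV_v)&=0 &&\text{if $\{u,v\}$ is unqualified}.\label{eq:ls}
\end{align}
Conversely, subspaces $\cS$ and $\cV_v$ of any finite-dimensional space $\cT$ that satisfy these conditions define a linear scheme. To obtain it, extend a basis of $\cS$ to a basis of $\cT$, and let node $v$ send a basis of $\cV_v$.

\section{Main Results}\label{sec:results}

The first result removes linearity from the path bound.

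\begin{theorem}\label{thm:path}
\textit{If $d<\infty$, then every scheme, linear or not, satisfies
\begin{equation}\label{eq:trade}
L_Z\ge N+\frac{L}{d-1}.
\end{equation}
In particular, $C_Z\le(d-1)/d$.}
\end{theorem}

\begin{remark}
For finite $\rho$, linear schemes satisfy $N\ge\rho L/(\rho-1)$ by \cite[Theorem~1]{LS2}. Substituting this in \eqref{eq:trade} gives the first bound in \eqref{eq:old}.
\end{remark}

\begin{example}[The One-Dimensional Torus]\label{ex:cycle}
The bound is attained on $G_{d,1}$ by a cyclic noise assignment of the kind used in \cite{LQZ}. Take noise symbols $Z_0,\dots,Z_{d-1}$ and secret symbols $S_1,\dots,S_{d-1}$, and put $S_0=S_1+\dots+S_{d-1}$. Let $c_j(x)\in\{0,1\}$ be the parity of $\lfloor(x-j)/d\rfloor$. Both nodes at position $x$ send
\[
Z_j+c_j(x)S_j\qquad\text{for all }j\not\equiv x\pmod d.
\]
On an unqualified edge, symbols with the same noise coincide. On a qualified edge, both nodes omit the same index and $c_j(x+d)=1-c_j(x)$. Carol thus obtains $d-1$ of the symbols $S_0,\dots,S_{d-1}$, which determine $S$. Hence $\Clin=C_Z=(d-1)/d$. \hfill$\lozenge$
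\end{example}

Raising the dimension of the torus changes neither $d$ nor $\rho$. Our main converse shows that it nevertheless lowers the linear noise capacity to a level that is independent of $d$.

\begin{theorem}\label{thm:conv}
\textit{Let $d\ge3$ be odd and $m\ge2$. Every linear scheme for $G_{d,m}$, over any finite field and even with unequal message sizes, satisfies}
\begin{equation}\label{eq:conv}
R_Z\le\frac1\varphi+2\left(\frac{d^2}{m-1}\right)^{1/4}.
\end{equation}
\end{theorem}

\begin{remark}
Adding a disjoint copy of $G_{d,m}$ to an instance with parameters $(\rho,d)$ preserves both parameters. So for finite $d$, no lower bound on $\Clin$ that depends only on $(\rho,d)$ can exceed $1/\varphi$.
\end{remark}

\begin{example}[Equality]\label{ex:eq}
The method also gives small counterexamples to the achievability of \eqref{eq:old}. Let $\mathcal I=[k]\times[k]$ with $k\ge3$, and let $f(x,y)=1$ exactly when $x=y$. Here $d=3$ and $\rho=\infty$, so \eqref{eq:old} gives $2/3$. Section~\ref{sec:eq} shows that linear schemes satisfy
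\begin{equation}\label{eq:eq}
(k-2)R_Z^2+(k-1)R_Z\le k-1.
\end{equation}
For $k=6$ this gives $\Clin\le(\sqrt{105}-5)/8<0.656$. \hfill$\lozenge$
\end{example}

The next theorem supplies a matching scheme.

\begin{theorem}\label{thm:ach}
\textit{For every instance with component girth at least $4$ and every finite field, there are linear schemes with $N=L$ whose noise rates tend to $1/\varphi$.}
\end{theorem}

\begin{corollary}\label{cor:golden}
\textit{Fix an odd $d\ge5$. Over all instances with distance $d$ and component girth at least $4$,
\[
\inf\Clin=\frac1\varphi,\qquad \max\Clin=\max C_Z=\frac{d-1}{d}.
\]
The maximum is attained by $G_{d,1}$, and $\Clin(G_{d,m})\to1/\varphi$ as $m\to\infty$.}
\end{corollary}

\begin{IEEEproof}
By Theorems~\ref{thm:path}--\ref{thm:ach} and Example~\ref{ex:cycle}, it suffices to show that $G_{d,m}$ has component girth at least $4$. A cycle of length $k\le3$ in the contracted graph lifts to a cycle of $G_{d,m}$ with $k$ unqualified and $k'\le k$ qualified edges. The graph $G_{d,m}$ is simple and bipartite, so $(k,k')$ is $(3,1)$, $(2,2)$, or $(3,3)$. The first case contradicts $d\ge5$.

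In the other two cases the edge types alternate, so the cycle can be traversed with all qualified edges going from Alice to Bob. Consider a coordinate changed by one of these edges. Its total displacement is an integer between $d-3$ and $3d+3$. This is not a multiple of $4d$, a contradiction.
\end{IEEEproof}

We finally turn to the constraint $N=L$, under which our converse covers nonlinear schemes.

\begin{theorem}\label{thm:links}
\textit{Suppose that an instance has a breakable sequence of $K\ge1$ links involving $J$ qualified components. Then every scheme with $N=L$, linear or not, satisfies}
\begin{equation}\label{eq:links}
(2K-J)L\le(K-1)L_Z.
\end{equation}
\end{theorem}

A residing path of length $d$ that meets $d$ components gives $K=J=d$, and hence $R_Z\le(d-1)/d$. The gain comes from sequences with many more links than components.

\begin{corollary}\label{cor:half}
\textit{For every odd $d\ge5$ and $\epsilon>0$, there is an instance with distance $d$, $Q=d-1$, and $\rho=\infty$ on which every scheme with $N=L$ has $R_Z\le1/2+\epsilon$. Consequently, under the constraint $N=L$, the infimum of the noise capacity over instances with distance $d$ and $\rho=\infty$ is exactly $1/2$.}
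\end{corollary}

On these instances, the bound $(Q-1)/Q$ of \cite{LQZ} tends to $1$ as $d$ grows.

\section{Proof of Theorem~\ref{thm:path}}\label{sec:path}

Let $v_0,\dots,v_d$ be a residing path. By security, $H(v_{j-1},v_j)=H(v_{j-1},v_j\mid S)\le L_Z$, so $H(v_j\mid v_{j-1})\le L_Z-N$. The pair $(v_0,v_d)$ determines $S$, and $I(S;v_0,v_1)=0$. Therefore
\[
L=I(S;v_0,\dots,v_d)=\sum_{j=2}^d I(S;v_j\mid v_0,\dots,v_{j-1})\le(d-1)(L_Z-N).
\]
This is \eqref{eq:trade}. The bound on $C_Z$ follows from $N\ge L$.

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

To each set of nodes we attach a chain of subspaces that records where their messages concentrate. Security forces some concentration, and correctness limits it. These two constraints involve nodes at distance $d$. We can compare them because, in high dimension, the chain barely changes when one coordinate is shifted by $d$.

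\subsection{The Profile of a Random Subspace}

Let $\cV$ be a random subspace of $\cT$ with law $\nu$. For a subspace $\cX$ and $t\in\mathbb R$, define
\[
\ell_\nu(\cX)=\E\dim(\cV\cap\cX),\qquad
g_{\nu,t}(\cX)=\ell_\nu(\cX)-t\dim\cX,\qquad
M_\nu(t)=\max_{\cX}g_{\nu,t}(\cX).
\]
We call $M_\nu\ge0$ the \emph{profile} of $\nu$. Since $\cV\cap(\cX+\cY)\supseteq(\cV\cap\cX)+(\cV\cap\cY)$,
\begin{equation}\label{eq:super}
g_{\nu,t}(\cX+\cY)+g_{\nu,t}(\cX\cap\cY)\ge g_{\nu,t}(\cX)+g_{\nu,t}(\cY).
\end{equation}
The maximizers of $g_{\nu,t}$ are therefore closed under intersection. Let $\cF_\nu(t)$ be the smallest one. This is a Harder--Narasimhan filtration, and the first lemma collects its standard properties. A basis is \emph{adapted} to a chain if every member of the chain is spanned by basis vectors.

\begin{lemma}[Filtration]\label{lem:hn}
\textit{The subspaces $\cF_\nu(t)$ decrease with $t$. For any adapted basis $\xi_1,\dots,\xi_n$ there are weights $\alpha_i\in[0,1]$ such that, for all $t$,
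\begin{equation}\label{eq:weights}
\cF_\nu(t)=\spn\{\xi_i:\alpha_i>t\},\quad
M_\nu(t)=\sum_i(\alpha_i-t)_+,\quad
\ell_\nu(\cF_\nu(t))=\sum_{\alpha_i>t}\alpha_i.
\end{equation}
Moreover, every subspace $\cX$ satisfies}
\begin{equation}\label{eq:dom}
\ell_\nu(\cX)\le\int_0^1\dim(\cX\cap\cF_\nu(t))\,dt.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We omit the subscript $\nu$. For $t<t'$, put $\cF=\cF(t)$ and $\cF'=\cF(t')$. By \eqref{eq:super},
\[
g_t(\cF+\cF')+g_{t'}(\cF\cap\cF')\ge M(t)+M(t')+(t'-t)\bigl(\dim\cF'-\dim(\cF\cap\cF')\bigr).
\]
The left side is at most $M(t)+M(t')$, so $\cF'\subseteq\cF$. Also $\cF(t)=\cT$ for $t<0$ and $\cF(t)=0$ for $t\ge1$. The function $M$ is a maximum of finitely many affine functions, and its right derivative is $-\dim\cF(t)$. Thus $\cF$ is a right-continuous step function, which gives the first identity in \eqref{eq:weights}. Integration gives the second, and $\ell(\cF(t))=M(t)+t\dim\cF(t)$ gives the third.

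Let $\tau_1>\dots>\tau_k$ be the distinct weights, and put $\tau_{k+1}=-1$. Set $\cX_j=\cX\cap\cF(\tau_j)$, so that $\cX_1=0$ and $\cX_{k+1}=\cX$. By \eqref{eq:super},
\[
g_{\tau_j}(\cX_{j+1})-g_{\tau_j}(\cX_j)\le g_{\tau_j}(\cX_{j+1}+\cF(\tau_j))-M(\tau_j)\le0.
\]
Summing over $j\in[k]$ gives $\ell(\cX)\le\sum_j\tau_j(\dim\cX_{j+1}-\dim\cX_j)$, which is \eqref{eq:dom}.
\end{IEEEproof}

The profile bounds the overlap of two independent subspaces, even when their laws differ.

\begin{lemma}[Overlap]\label{lem:overlap}
\textit{Let $\cV,\cV'$ be independent with laws $\nu,\nu'$, and let $\bar\nu=(\nu+\nu')/2$. For every subspace $\cU$ and every $t$,}
\[
\E\dim(\cV\cap\cV'\cap\cU)\le t\,\ell_{\bar\nu}(\cU)+M_{\bar\nu}(t).
\]
\end{lemma}

\begin{IEEEproof}
Intersecting $\cV$ and $\cV'$ with $\cU$ can only lower the profile, so we may assume $\cU=\cT$. Write $\kappa=\E\dim(\cV\cap\cV')$. Any two chains of subspaces have a common adapted basis. Fix one for $\cF_\nu$ and $\cF_{\nu'}$, with weight vectors $\alpha$ and $\alpha'$. For $h\in[0,1]^n$, put
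\[
\cH_h(\tau)=\spn\{\xi_i:h_i>\tau\},\qquad
\langle\cX,h\rangle=\int_0^1\dim(\cX\cap\cH_h(\tau))\,d\tau.
\]

We first check that $\langle\cX,h\rangle$ is concave in $h$. Call $I\subseteq[n]$ an information set if projection onto the coordinates in $I$ is a bijection from $\cX$ to $\Fp^I$. For every such set,
$\dim(\cX\cap\cH_h(\tau))\le|\{i\in I:h_i>\tau\}|$.
The left side equals $\dim\cX$ minus the rank on $\cX$ of the coordinates with $h_i\le\tau$. Hence equality holds for all $\tau$ when $I$ is chosen greedily in increasing order of $h_i$. It follows that $\langle\cX,h\rangle=\min_I\sum_{i\in I}h_i$, which is concave.

By independence and \eqref{eq:dom}, we have $\kappa\le\E\langle\cV',\alpha\rangle$ and $\kappa\le\E\langle\cV,\alpha'\rangle$. Applying \eqref{eq:dom} to $\nu'$ once more gives
\[
\kappa\le\int_0^1\ell_{\nu'}(\cF_\nu(\tau))\,d\tau
\le\int_0^1\sum_{\alpha_i>\tau}\alpha_i'\,d\tau=\sum_i\alpha_i\alpha_i'.
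\]
By \eqref{eq:weights},
$\E\langle\cV,\alpha\rangle+\E\langle\cV',\alpha'\rangle=\sum_i\bigl(\alpha_i^2+(\alpha_i')^2\bigr)\ge2\kappa$.
The four expectations of $\cV,\cV'$ against $\alpha,\alpha'$ thus sum to at least $4\kappa$. For $h=(\alpha+\alpha')/2$, concavity yields
\[
\kappa\le\frac{\E\langle\cV,h\rangle+\E\langle\cV',h\rangle}{2}
=\int_0^1\ell_{\bar\nu}(\cH_h(\tau))\,d\tau
\le t\sum_ih_i+M_{\bar\nu}(t).
\]
Finally, $\sum_ih_i=\ell_{\bar\nu}(\cT)$ by \eqref{eq:weights}.
\end{IEEEproof}

We measure changes of the filtration with the subspace metric
$\dist(\cX,\cY)=\dim(\cX+\cY)-\dim(\cX\cap\cY)$.

\begin{lemma}[Stability]\label{lem:stab}
\textit{Let $\cX(t)$ be a subspace-valued step function on $[0,1]$, and put $\eta=\int_0^1[M_\nu(t)-g_{\nu,t}(\cX(t))]\,dt$. Then}
\[
\int_0^1\dist(\cX(t),\cF_\nu(t))\,dt\le2\sqrt{n\eta}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\delta>0$. Evaluate $g_{\nu,t-\delta}$ at $\cX(t)+\cF_\nu(t)$ and $g_{\nu,t+\delta}$ at $\cX(t)\cap\cF_\nu(t)$. By \eqref{eq:super},
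\[
M_\nu(t-\delta)+M_\nu(t+\delta)\ge g_{\nu,t}(\cX(t))+M_\nu(t)+\delta\dist(\cX(t),\cF_\nu(t)).
\]
By \eqref{eq:weights}, the function $M_\nu(t-\delta)+M_\nu(t+\delta)-2M_\nu(t)$ is nonnegative and has integral $n\delta^2$ over $\mathbb R$. The integral in the statement is therefore at most $\eta/\delta+n\delta$. Take the infimum over $\delta$.
\end{IEEEproof}

\subsection{Consequences of Security and Correctness}

Consider a linear scheme for an instance whose qualified edges form a perfect matching. For each qualified edge $\{u,u'\}$, write a basis of $\cS$ as $a_j-a_j'$, $j\in[L]$, with $a_j\in\cV_u$ and $a_j'\in\cV_{u'}$. Replace the two message spaces by the spans of the $a_j$ and of the $a_j'$. This preserves \eqref{eq:lc}, \eqref{eq:ls}, and the noise rate. Each of the two lists is linearly independent, because the other message space meets $\cS$ trivially. We may therefore assume that
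\begin{equation}\label{eq:trim}
\dim\cV_u=\dim\cV_{u'}=L,\qquad
\cV_u\oplus\cV_{u'}=\cV_u\oplus\cS=\cV_{u'}\oplus\cS.
\end{equation}
In particular $L_Z\ge L$. Write $\ell_v(\cX)=\dim(\cV_v\cap\cX)$ and $g_{v,t}(\cX)=\ell_v(\cX)-t\dim\cX$.

\begin{lemma}[Edge Inequalities]\label{lem:edge}
\textit{Let $\cX$ be a subspace and $\cU=\cX+\cS$. An unqualified edge $\{u,v\}$ satisfies
\begin{equation}\label{eq:U}
\dim(\cV_u\cap\cV_v\cap\cU)\ge\ell_u(\cU)+\ell_v(\cU)-(\dim\cU-L).
\end{equation}
A qualified edge $\{u,u'\}$ satisfies}
\begin{equation}\label{eq:Q}
\frac{g_{u,t}(\cX)+g_{u',t}(\cX)}2\le
\begin{cases}
(1-t)\ell_u(\cU)-t(\dim\cU-L),&0<t\le1/2,\\
0,&t\ge1/2.
\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The space $(\cV_u\cap\cU)+(\cV_v\cap\cU)$ lies in $\cU$ and meets $\cS$ trivially. Its dimension is at most $\dim\cU-L$, which gives \eqref{eq:U}.

For \eqref{eq:Q}, let $\cY=(\cV_u\cap\cX)\oplus(\cV_{u'}\cap\cX)$ and write $\dim\cY=2l$. The left side of \eqref{eq:Q} is $l-t\dim\cX$. Since $2l\le\dim\cX$, the second case follows.

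Let $k=\dim(\cY\cap\cS)$. Both summands of $\cY$ meet $\cS$ trivially, so $k\le l$. Also $\dim\cU-L\le\dim\cX-k$. By \eqref{eq:trim},
\[
\cY+\cS\subseteq(\cV_u\oplus\cS)\cap\cU=(\cV_u\cap\cU)\oplus\cS,
\]
so $\ell_u(\cU)\ge2l-k$. For $t\le1/2$, the right side of \eqref{eq:Q} is thus at least
$2(1-t)l-(1-2t)k-t\dim\cX\ge l-t\dim\cX$.
\end{IEEEproof}

\subsection{Moving Boxes on the Torus}

Now take the instance to be $G_{d,m}$. A \emph{box} is a product $\beta\subseteq\mathbb Z_{4d}^m$ in which each factor is either \emph{narrow}, of the form $\{a\}$, or \emph{wide}, of the form $\{a,a+1\}$. Its nodes are $A_{x,i}$ and $B_{x,i}$ for all $x\in\beta$ and $i\in[m]$. We use the subscript $\beta$ for the law of $\cV_v$ when $v$ is a uniform node of $\beta$.

Every Alice node of a box has an unqualified edge to every Bob node of that box. Average \eqref{eq:U} over these edges and apply Lemma~\ref{lem:overlap}. For all $\cU\supseteq\cS$ and all $t$, this gives
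\begin{equation}\label{eq:box}
(2-t)\ell_\beta(\cU)-(\dim\cU-L)\le M_\beta(t).
\end{equation}
For two boxes, put $D(\beta,\gamma)=\int_0^1\dist(\cF_\beta(t),\cF_\gamma(t))\,dt$.

\begin{lemma}[Slow Variation]\label{lem:slow}
\textit{There is $k\in[m-1]$ with the following property. If $\beta$ is uniform among the boxes with $k$ wide factors, and $i\in[m]$ is uniform and independent of $\beta$, then for either sign,}
\[
\E D(\beta,\beta\pm d\mathbf e_i)\le\Delta,\qquad\text{where }\Delta=4d\sqrt{\frac{nL}{m-1}}.
\]
\end{lemma}

\begin{IEEEproof}
Let $E_j$ be the average of $\int_0^1M_\gamma(t)\,dt$ over boxes $\gamma$ with $j$ wide factors. Since $0\le M_\gamma(t)\le(1-t)L$ on $[0,1]$, we have $0\le E_j\le L/2$.

For $j\ge1$, choose such a box $\gamma$ uniformly. Choose one of its wide factors uniformly, and let $\gamma'$ be a uniformly chosen half of $\gamma$ in that factor. Then $\gamma'$ is uniform among the boxes with $j-1$ wide factors. Given $\gamma$, the mean of $g_{\gamma',t}$ is $g_{\gamma,t}$. Hence
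\[
\E\int_0^1\bigl[M_{\gamma'}(t)-g_{\gamma',t}(\cF_\gamma(t))\bigr]dt=E_{j-1}-E_j.
\]
In particular $E_j\le E_{j-1}$. Lemma~\ref{lem:stab} and Jensen's inequality give
\begin{equation}\label{eq:half}
\E D(\gamma,\gamma')\le2\sqrt{n(E_{j-1}-E_j)}.
\end{equation}

Since $\sum_{k=1}^{m-1}(E_{k-1}-E_{k+1})\le L$, we can fix $k$ with $E_{k-1}-E_{k+1}\le L/(m-1)$. If factor $i$ of $\beta$ is narrow, then $\beta$ and $\beta+\mathbf e_i$ are the two halves of a box with $k+1$ wide factors. If it is wide, then the upper half of $\beta$ is the lower half of $\beta+\mathbf e_i$. Conditioned on either case, each box being halved is uniform, and $i$ is uniform among its wide factors. In each case the triangle inequality involves one upper half and one lower half. So \eqref{eq:half}, with $j=k+1$ or $j=k$, gives
$\E D(\beta,\beta+\mathbf e_i)\le4\sqrt{nL/(m-1)}$.
The law of $\beta$ is translation invariant, and summing over $d$ unit shifts completes the proof.
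\end{IEEEproof}

\subsection{Completing the Proof}

Choose $\beta$ as in Lemma~\ref{lem:slow}. Let $u$ be a uniform node of $\beta$, let $i$ be its second index, and let $u'$ be its qualified neighbor. Put $\beta'=\beta+d\mathbf e_i$ if $u$ belongs to Alice, and $\beta'=\beta-d\mathbf e_i$ otherwise. The map $(\beta,u)\mapsto(\beta',u')$ is an involution on a set of equally likely pairs, so the two pairs have the same law. Define
\[
\overline M(t)=\E M_\beta(t),\qquad
\varepsilon(t)=\E\dist(\cF_\beta(t),\cF_{\beta'}(t)).
\]
The index $i$ and the side of $u$ are uniform and independent of $\beta$, so $\int_0^1\varepsilon(t)\,dt\le\Delta$.

We have $\E g_{u,t}(\cF_\beta(t))=\E g_{u',t}(\cF_{\beta'}(t))=\overline M(t)$. For $t\in[0,1]$, adding one dimension to a subspace changes $g_{u',t}$ by $1-t$ or $-t$. Thus $g_{u',t}$ is $1$-Lipschitz for $\dist$, and
\begin{equation}\label{eq:couple}
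\E\,\frac{g_{u,t}(\cF_\beta(t))+g_{u',t}(\cF_\beta(t))}{2}\ge\overline M(t)-\frac{\varepsilon(t)}2.
\end{equation}
Apply \eqref{eq:Q} with $\cX=\cF_\beta(t)$. For $0<t\le1/2$, the conditional mean of its right side given $\beta$ is
\[
t\bigl[(2-t')\ell_\beta(\cU)-(\dim\cU-L)\bigr],\qquad t'=3-1/t.
\]
By \eqref{eq:box}, this is at most $tM_\beta(t')$. Together with \eqref{eq:couple}, we obtain
\begin{equation}\label{eq:rec}
\overline M(t)\le\frac{\varepsilon(t)}2+
\begin{cases}
t\,\overline M(3-1/t),&0<t\le1/2,\\
0,&1/2\le t\le1.
\end{cases}
\end{equation}

The golden ratio enters through the fixed point $\theta=2-\varphi$ of $t\mapsto3-1/t$. This map sends $[\theta,1/2]$ onto $[\theta,1]$, and $dt=t^2\,dt'$. Let $W=\int_\theta^1\overline M(t)\,dt$. Integrating \eqref{eq:rec} and using $t^3\le1/8$ gives $W\le\Delta/2+W/8$. Hence $W\le4\Delta/7$.

Put $\zeta=\varphi-L_Z/L$. If $\zeta\le0$, then \eqref{eq:conv} holds. Otherwise $n\le\varphi^2L$, and $L_Z\ge L$ gives $\theta+\zeta\le1$. Taking $\cU=\cT$ in \eqref{eq:box} shows that
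$\overline M(t)\ge(2-t)L-L_Z=(\theta+\zeta-t)L$.
Therefore
\[
\frac{\zeta^2L}2\le W\le\frac{16\varphi dL}{7\sqrt{m-1}}.
\]
Since $R_Z-1/\varphi=R_Z\zeta/\varphi\le\zeta/\varphi$, we conclude that
\[
\Bigl(R_Z-\frac1\varphi\Bigr)^2\le\frac{32}{7\varphi}\cdot\frac d{\sqrt{m-1}}\le\frac{4d}{\sqrt{m-1}}.
\]
This proves Theorem~\ref{thm:conv}.

\subsection{The Equality Predicate}\label{sec:eq}

We prove \eqref{eq:eq}. Assume \eqref{eq:trim}, and let $\nu$ be the law of $\cV_v$ for a uniform node $v$. Choose $\cU\supsetneq\cS$ to maximize $r=\ell_\nu(\cU)/(\dim\cU-L)$. Then $R_Z\le r\le1$. For $t=r/(1+r)$, averaging \eqref{eq:Q} over $u$ shows that $M_\nu(t)=0$.

Independent uniform inputs form an unqualified edge with probability $(k-1)/k$. So \eqref{eq:U} and Lemma~\ref{lem:overlap}, divided by $\dim\cU-L$, give
\[
\frac{k-1}{k}(2r-1)\le\frac{r^2}{1+r}.
\]
Equivalently, $(k-2)r^2+(k-1)r\le k-1$. Since $R_Z\le r$, \eqref{eq:eq} follows.

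\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

We build one algebraic model for each unqualified edge and then combine the models by a tensor product. The product leaves the exponential growth rate of the dimensions unchanged, and this growth rate determines the noise rate.

\subsection{The Model for One Edge}

Let $\cR$ be the algebra over $\Fp$ generated by $a,b,\sigma$ with the single relation $ab=ba$, graded by word length. It has a basis of words $w_0\sigma w_1\sigma\cdots\sigma w_r$, where $r\ge0$ and each $w_j$ is a possibly empty monomial in the commuting letters $a,b$. Counting these words gives
\begin{equation}\label{eq:hilb}
\sum_{k\ge0}(\dim\cR_k)z^k=\frac{(1-z)^{-2}}{1-z(1-z)^{-2}}=\frac1{1-3z+z^2}.
\end{equation}
Left multiplication by each of $a,b,\sigma$ maps distinct basis words to distinct basis words, so it is injective. The words spanning $\sigma\cR$ have empty $w_0$, and those spanning $a\cR+b\cR$ do not. Hence
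\begin{equation}\label{eq:disj}
\sigma\cR\cap(a\cR+b\cR)=0.
\end{equation}

\begin{lemma}[Labeling]\label{lem:label}
\textit{Let $e=\{u,w\}$ be an unqualified edge, with $u$ on Alice's side. There is a labeling $\lambda_e$ of all nodes by elements of $\cR_1$ such that}
\begin{enumerate}
\item[(i)] \textit{$\lambda_e(u)=a$ and $\lambda_e(w)=b$;}
\item[(ii)] \textit{$\lambda_e(B_y)-\lambda_e(A_x)=\sigma$ for every qualified edge $\{A_x,B_y\}$;}
\item[(iii)] \textit{the two labels on every unqualified edge commute.}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In each qualified component, we give one label to all Alice nodes and one to all Bob nodes. The nodes $u$ and $w$ lie in distinct components $c$ and $c'$. Use the pair of labels $(a,a+\sigma)$ on $c$ and $(b-\sigma,b)$ on $c'$.

Since the component girth is at least $4$, every other component has at most one unqualified edge to $c\cup c'$. Label it by $(0,\sigma)$ or $(-\sigma,0)$, so that its end of that edge, if there is one, receives $0$. Properties (i) and (ii) hold by construction. The only unqualified edge within $c\cup c'$ is $e$. Any other unqualified edge has a zero label or two labels that are multiples of $\sigma$. This gives (iii).
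\end{IEEEproof}

\subsection{Combining the Models}

Let $U$ be the number of unqualified edges. Let $\cW=\cR^{\otimes U}$, with one factor for each such edge, graded by total degree. Write $r^{(e)}$ for left multiplication by $r$ in factor $e$. Define operators of degree one by
\[
\Lambda_v=\sum_e\lambda_e(v)^{(e)},\qquad \Sigma=\sum_e\sigma^{(e)}.
\]

\begin{lemma}[Change of Basis]\label{lem:free}
\textit{For every unqualified edge $e=\{u,w\}$, the operators $\Lambda_u,\Lambda_w,\Sigma$ are injective, and $\Sigma\cW\cap(\Lambda_u\cW+\Lambda_w\cW)=0$.}
\end{lemma}

\begin{IEEEproof}
Let $u$ be Alice's node. By Lemma~\ref{lem:label}(iii), applied in every factor, $\Lambda_u$ and $\Lambda_w$ commute. So the substitution $r(\Lambda_u,\Lambda_w,\Sigma)$ is well defined for $r\in\cR$. Place factor $e$ first, and define a linear map $\Phi:\cW\to\cW$ by
\[
\Phi(r\otimes y)=r(\Lambda_u,\Lambda_w,\Sigma)(1\otimes y).
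\]
It preserves total degree. If $r$ is a basis word, Lemma~\ref{lem:label}(i) shows that $\Phi(r\otimes y)$ equals $r\otimes y$ plus terms of smaller degree in the first factor. Thus $\Phi$ is unitriangular on each $\cW_k$, and hence bijective. By definition,
\[
\Phi a^{(e)}=\Lambda_u\Phi,\qquad \Phi b^{(e)}=\Lambda_w\Phi,\qquad \Phi\sigma^{(e)}=\Sigma\Phi.
\]
The claims follow from \eqref{eq:disj} and the injectivity of multiplication by $a$, $b$, and $\sigma$.
\end{IEEEproof}

For $k\ge1$, define a scheme by
\[
\cT=\cW_k,\qquad \cS=\Sigma\cW_{k-1},\qquad \cV_v=\Lambda_v\cW_{k-1}.
\]
On a qualified edge, $\Lambda_{B_y}-\Lambda_{A_x}=\Sigma$, which gives correctness \eqref{eq:lc}. Lemma~\ref{lem:free} gives security \eqref{eq:ls}. Every node lies on an unqualified edge, so all the operators are injective. Writing $n_k=\dim\cW_k$, we get $N=L=n_{k-1}$ and $L_Z=n_k-n_{k-1}$.

By \eqref{eq:hilb}, $\sum_kn_kz^k=(1-\varphi^2z)^{-U}(1-\varphi^{-2}z)^{-U}$. Partial fractions give $n_k\sim c\,k^{U-1}\varphi^{2k}$ for a constant $c>0$. Hence $R_Z\to1/(\varphi^2-1)=1/\varphi$, as required.

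\section{Proof of Theorem~\ref{thm:links}}\label{sec:links}

\subsection{The Converse}

Let $q=p^L$. Given any value of $S$, each message is uniform on an alphabet of size $q$. The next lemma restates the noise and signal alignment of \cite{LS1} in terms of bijections.

\begin{lemma}[Alignment]\label{lem:align}
\textit{Let $N=L$, and let $u,v$ lie in one qualified component. For each $s$ there is a bijection $\pi_s$ such that $v=\pi_s(u)$ when $S=s$. If $\{u,v\}$ is qualified, then $s\mapsto\pi_s(a)$ is a bijection for each $a$. If $u$ and $v$ are twins, then $\pi_s$ does not depend on $s$.}
\end{lemma}

\begin{IEEEproof}
On a qualified edge,
$2L\ge H(u,v)=H(S,u,v)=2L+H(v\mid u,S)$.
So $H(v\mid u,S)=0$, and likewise $H(u\mid v,S)=0$. This gives $\pi_s$. Correctness makes $s\mapsto\pi_s(a)$ injective, and hence bijective. For general $u,v$, compose the bijections along a qualified path. For twins, security says that the law of $(u,v)$ given $S=s$ does not depend on $s$. Its support is the graph of $\pi_s$.
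\end{IEEEproof}

Let the links be $(c_1,c_1'),\dots,(c_K,c_K')$. Choose a representative $v_b$ in each of the $J$ components. For $0\le k\le K$, define the partition function
\begin{equation}\label{eq:part}
\Psi_k(s)=q^{-J}\sum_{\omega}\ \prod_{l=1}^k
q^2\Pr\bigl(v_{c_l}=\omega_{c_l},\,v_{c_l'}=\omega_{c_l'}\mid S=s\bigr),
\end{equation}
where $\omega$ ranges over all $q^J$ assignments of a message value to each component. By Lemma~\ref{lem:align}, changing a representative only permutes one summation variable. Hence $\Psi_k(s)$ does not depend on the representatives.

We claim that $\E\Psi_k(S)=\E\Psi_{k-1}(S)$. Write the $k$th link as $(c,c')$. In case (a) of Definition~\ref{def:break}, the variable $\omega_c$ occurs only in the last factor. Its average over $\omega_c$ is $1$, so $\Psi_k=\Psi_{k-1}$.

In case (b), use the representatives provided by the definition. By security, the first $k-1$ factors in \eqref{eq:part} do not depend on $s$. Averaging over $s$ thus changes only the last factor, which becomes $q^2\Pr(v_c=\omega_c,v_{c'}=\omega_{c'})$. Let $w'$ be the qualified neighbor of $v_c$ that is $w$ or a twin of $w$. The message $w'$ is a function of $w$, so $(w',v_{c'})$ is independent of $S$. We have $v_c=\pi_S(w')$, where $s\mapsto\pi_s(a)$ is a bijection for each $a$. Hence $v_c$ is uniform given $(w',v_{c'})$. The averaged last factor is therefore $1$, which proves the claim.

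Since $\Psi_0=1$, some $s$ has $\Psi_K(s)\le1$. Fix this $s$ and a set of representatives, and let $P(\omega)$ be their joint law given $S=s$. Restrict the sum in \eqref{eq:part} to those $\omega$ with $P(\omega)>0$. The first probability in the product is at least $P(\omega)$. Each of the others is the probability of a nonempty set of noise values, so it is at least $p^{-L_Z}$. Thus
\[
1\ge\Psi_K(s)\ge q^{2K-J}p^{-(K-1)L_Z},
\]
which is \eqref{eq:links}.

\subsection{The Instances of Corollary~\ref{cor:half}}

By a theorem of Erd\H{o}s and Sachs \cite{ES}, there are finite regular graphs of any prescribed degree and arbitrarily large girth. Take the bipartite double cover of one with girth at least $d-1$, and add a disjoint cycle of length $d-1$. This gives a bipartite graph $\Gamma$ with girth exactly $d-1$ and minimum degree at least $2$. It has $J$ vertices and $K$ edges, where $K/J$ can be made arbitrarily large. Assign its two sides to Alice and Bob.

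For each ordered pair $e=(i,j)$ of adjacent vertices, create a separate layer.
\begin{enumerate}
\item Take a copy of $\Gamma$ without the edge $\{i,j\}$, and make all its edges unqualified. The copy $(e,b)$ of a vertex $b$ is said to lie over $b$.
\item Add two nodes over $i$: a node $w_e$ on the side of $i$, and a node $w_e'$ on the other side.
\item Add unqualified edges $\{(e,j),w_e\}$ and $\{w_e,w_e'\}$, and a qualified edge $\{w_e',(e,i)\}$.
\end{enumerate}
Finally, over each vertex $b$ add two hub nodes, one on each side, joined by an unqualified edge. Join every non-hub node over $b$ by a qualified edge to the hub over $b$ on the opposite side.

The resulting graph is bipartite, and every node lies on an unqualified edge. Its qualified components are the $J$ sets of nodes lying over a common vertex. Indeed, the two hubs over $i$ are connected through the edge $\{w_e',(e,i)\}$. No unqualified path leads from a hub to a layer, so only the edges $\{w_e',(e,i)\}$ can have residing paths. Such a path corresponds to a cycle of $\Gamma$ through $\{i,j\}$. If the cycle has length $g$, then the path has $g+1$ edges and meets $g$ components. Hence the distance is $d$, $Q=d-1$, and $\rho=\infty$.

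Orient and order the edges of $\Gamma$ arbitrarily, and regard them as links. Each link $e=(i,j)$ satisfies Definition~\ref{def:break}(b), with representatives $v_b=(e,b)$, the node $w=w_e$, and its twin $w_e'$. Theorem~\ref{thm:links} gives $R_Z\le(K-1)/(2K-J)$, which tends to $1/2$ as $K/J\to\infty$.

Conversely, Li and Sun \cite[Section~4.2 of the arXiv version]{LS1} show that every instance with $\rho=\infty$ has a linear scheme with $N=L=1$ and $L_Z=2$ over a sufficiently large prime field. So the infimum is exactly $1/2$.

\section{Conclusion}\label{sec:concl}

The unqualified path distance bounds the noise rate of every scheme, but a large distance does not guarantee a linear noise capacity near $1$. For component girth at least $4$ and each odd $d\ge5$, the best and worst cases for linear schemes are $(d-1)/d$ and $1/\varphi$. For $\rho=\infty$ and messages of the size of the secret, the worst case at these distances is $1/2$, even when nonlinear schemes are allowed.

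Two questions remain open. Theorem~\ref{thm:conv} is proved only for linear schemes, and Theorem~\ref{thm:links} only for $N=L$. We do not know whether nonlinear schemes with longer messages can approach noise rate $1$, uniformly over instances, as $d\to\infty$. We also do not know the worst-case linear noise capacity over all instances with $\rho=\infty$ when $N$ is unrestricted. By \cite{LS1} and Theorem~\ref{thm:conv}, it lies between $1/2$ and $1/\varphi$.

\end{document}
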